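\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{\bf Exact Distribution-Free Conditional Tests in Instrumental Variables Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs Lagrange multiplier (LM) and conditional likelihood ratio (CLR) tests whose null rejection probability equals the nominal level in finite samples, without a parametric model. It is enough that the structural error be independent of the exogenous variables, or that the instruments be randomly assigned, or that the error be conditionally symmetric. No moments are required and the first stage is unrestricted. Under orthogonality and moment conditions alone, the tests agree with their heteroskedasticity-robust asymptotic counterparts with probability tending to one, under the null and local alternatives and uniformly in the strength of identification. The construction deletes a vanishing fraction of the sample by a randomized rule. It returns a statistic that is exactly standard normal, exactly independent of the remaining data, and asymptotically equal to the studentized moment vector of the whole sample. It also applies to nonlinear models with bounded moment functions.
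\end{abstract}

\section{Introduction}

Instrumental variables (IVs) are often only weakly correlated with the endogenous regressor, and a test on the structural coefficient should keep its level however weak they are. Two families of tests serve this purpose. Tests of the Anderson and Rubin (1949) (AR) type ask whether the null-restricted residual is related to the instruments. They have exact distribution-free versions, but they lose power in over-identified models. With ten strong instruments, a 5\% AR test needs about twice as many observations as an efficient test to reach power 0.8. The LM test of Kleibergen (2002) and the CLR test of Moreira (2003) recover this loss by using the first stage. They rest on a pair of statistics $(S,T)$ such that, under the null, $S$ is standard normal and independent of $T$. Critical values can then be computed conditionally on $T$. This \emph{Neyman structure} is exact when the reduced-form errors are Gaussian with known covariance matrix. In nonparametric models it has been available only in the limit.

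Tuvaandorj (2024) develops permutation versions of all three tests and proves that they are asymptotically similar under heteroskedasticity. The permutation AR test is moreover exact under independence, but no such result is obtained for the LM and CLR tests. The obstacle is basic. The null hypothesis determines what the structural residuals would have been under another assignment of the instruments. It does not determine what the endogenous regressor would have been, and $T$ depends on that regressor. Must one therefore choose between distribution-free exactness and the power of the CLR test?

We show that one can have both. First, we construct statistics $(S,T)$ that have the Neyman structure exactly, under any one of three nonparametric exogeneity conditions (Theorem \ref{thm:exact}). The first stage may be nonlinear and heterogeneous, the covariates may be correlated with the instruments, and no variable needs a finite moment. Every conditional test from the Gaussian theory, with its usual critical values, is exactly similar when evaluated at this pair.

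Second, we show that exactness has no first-order cost. The pair $(S,T)$ is asymptotically equal to the usual heteroskedasticity-robust pair, uniformly in the strength of identification (Theorem \ref{thm:equiv}). The exact tests therefore remain asymptotically similar when the instruments are merely orthogonal to the error, and they have the local power of the asymptotic tests. After a small modification, their power is asymptotically nowhere lower on a parameter space that also contains fixed alternatives (Theorem \ref{thm:global}).

Third, the construction applies to any moment condition model with bounded moment functions, including IV quantile regression. There it deletes only slightly more than $\sqrt n$ observations, and we show that this order cannot be reduced (Propositions \ref{prop:gmm} and \ref{prop:lower}).

The idea is to plant an artificial parameter in the data. We draw a random vector $\zeta$ and delete each unit with a small probability that is linear in the inner product of $\zeta$ and the unit's moment function. Because the moment function has mean zero, the conditional law of $\zeta$ given the retained data is explicit and involves no unknown quantity. Comparing the known value of $\zeta$ with this law gives an exact pivot. The error made in estimating $\zeta$ from the retained data is, to first order, a linear transformation of the sample moment of the original data, so the pivot is the one we want.

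\paragraph{Discussion of the related literature.}
Exact distribution-free tests of the AR type are given by Imbens and Rosenbaum (2005), Andrews and Marmer (2008), Chernozhukov, Hansen and Jansson (2009), Tuvaandorj (2024), and Aronow, Chang and Lopatto (2024). The conditional tests of Kleibergen (2005), Andrews and Soares (2007), Andrews and Mikusheva (2016) and Andrews and Guggenberger (2019) dispense with normality, but their justification is asymptotic. Dufour and Jasiak (2001) estimate the first stage on one part of the sample and apply an exact test to the rest. A vanishing part suffices when the instruments are strong. When they are weak it is uninformative, and a larger part is lost to the test. To our knowledge, no exactly similar distribution-free test was known to match the CLR test under weak identification.

For the mean of one bounded variable, efficient procedures with finite-sample validity go back to Romano and Wolf (2000); see also Martinez-Taboada and Ramdas (2026) and Zhu and Duchi (2026). The recent preprint \emph{Leave-One-Out Testing by Betting} (2027) obtains exact coverage in that problem. Derumigny, Girard and Guyonvarch (2025) give valid and efficient regression intervals under known moment bounds, and Zhang, Ramdas and Wang (2024) study when exact $p$-values exist. Weak identification requires something further, namely a pivot that is exactly independent of a nuisance statistic which stays random in the limit.

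Several ingredients of our construction are borrowed. The product that appears as our likelihood is the dual form of empirical likelihood (Owen, 1990; Mykland, 1995), and is also the wealth process of Waudby-Smith and Ramdas (2024). Our Jacobian estimator is weighted as in Guggenberger and Smith (2005). External randomization is used to divide the information in a sample by Tian and Taylor (2018), Barber and Janson (2022) and Leiner et al.\ (2025), and Basse, Feller and Toulis (2019) condition on units selected in a data-dependent way. Eliminating covariates by orthogonality to their permuted copies comes from Lei and Bickel (2021), Pouliot (2024) and Wen, Wang and Wang (2025). What we add is the deletion rule, which turns the dual likelihood into a true likelihood, and the exact Neyman structure that results.

\paragraph{Organization of the paper.}
Section \ref{sec:main} sets out the model, constructs the tests and states their properties. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

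\section{Exact conditional tests}\label{sec:main}

\subsection{Model setup}

We observe i.i.d.\ vectors $(y_i,Y_i,W_i',X_i')'$, $i=1,\dots,n$, and test $H_0:\theta=\theta_0$ in
\begin{equation}\label{eq:model}
y_i=Y_i\theta+X_i'\gamma+u_i .
\end{equation}
Here $Y_i$ is a scalar endogenous regressor, $W_i$ is a $k$-vector of IVs, and $X_i$ is a $p$-vector of covariates whose first entry is 1. No equation is imposed on $Y_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Phi$ for the standard normal distribution function. Matrix square roots are symmetric.

We first recall the asymptotic tests. Let $\tilde W_i$, $\tilde Y_i$ and $\tilde u_i$ be the least squares residuals of $W_i$, $Y_i$ and $y_i-Y_i\theta_0$ on $X_i$, and put
\begin{gather}
\hat m=\frac1n\sum_i\tilde W_i\tilde u_i,\qquad
\hat\Sigma=\frac1n\sum_i\tilde W_i\tilde W_i'\tilde u_i^2,\qquad
\hat C=\frac1n\sum_i\tilde W_i\tilde W_i'\tilde Y_i\tilde u_i,\notag\\
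\hat J=\frac1n\sum_i\tilde W_i\tilde Y_i-\hat C\hat\Sigma^{-1}\hat m,\qquad
\hat S=\hat\Sigma^{-1/2}\sqrt n\,\hat m,\qquad
\hat T=\hat\omega\,\hat\Sigma^{-1/2}\sqrt n\,\hat J.\label{eq:hatST}
\end{gather}
The scale factor is $\hat\omega=\omega(\hat\Sigma,\hat{\mathcal V})$, where $\omega$ is any continuous positive function of two positive definite matrices,
\[
\hat{\mathcal V}=\frac1n\sum_i(\hat e_i,-\hat V_i)'(\hat e_i,-\hat V_i)\otimes\tilde W_i\tilde W_i',
\]
and $\hat e_i$, $\hat V_i$ are the residuals of $y_i-Y_i\theta_0$ and $Y_i$ on $(W_i,X_i)$. The factor of Andrews and Guggenberger (2019), which Tuvaandorj (2024) uses, is of this form.

For $s\in\R^k$, a unit vector $x\in\R^k$ and $\tau\in[0,\infty)$, let
\[
\Psi(s,x,\tau)=\tfrac12\Big\{\|s\|^2-\tau+\sqrt{(\|s\|^2-\tau)^2+4\tau(x's)^2}\Big\},
\qquad \Psi(s,x,\infty)=(x's)^2 .
\]
For $\alpha\in(0,1)$, let $\kappa_\alpha(\tau)$ be the $1-\alpha$ quantile of $\Psi(s,x,\tau)$ when $s\sim N(0,I_k)$. It does not depend on $x$. For $t\ne0$ define
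\begin{equation}\label{eq:tests}
\phi(s,t)=1\big\{\Psi(s,t/\|t\|,\tau)>\kappa_\alpha(\tau)\big\},\qquad
\tau=\begin{cases}0&\text{(AR)},\\ \infty&\text{(LM)},\\ \|t\|^2&\text{(CLR)}.\end{cases}
\end{equation}
The asymptotic tests are $\phi(\hat S,\hat T)$. More generally, we call a measurable function $\phi(s,t)$ with values in $[0,1]$ a \emph{conditional test} if its mean under $s\sim N(0,I_k)$ is $\alpha$ for every $t\neq0$.

\subsection{Main results}

We begin with a construction that does not refer to the IV model. Let $D_1,\dots,D_L$ be data units, which may be single observations or blocks of observations. Each unit carries a \emph{score} $h_l\in\R^k$ and a further vector $\psi_l$, both functions of $D_l$. The scores obey a known bound $\|h_l\|_1\le B$. Choose $A>0$ with $\eps\equiv AB/\sqrt L\le1/2$, let $\cC=[-A,A]^k$, and define
\[
\pi_l(z)=\frac{1+z'h_l/\sqrt L}{1+\eps}\in\Big[\frac{1-\eps}{1+\eps},\,1\Big],\qquad z\in\cC .
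\]

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Draw $\zeta$ uniformly from $\cC$, independently of the data. Given $\zeta$ and the data, draw independent Bernoulli variables $R_l$ with success probabilities $\pi_l(\zeta)$. Delete the units with $R_l=0$. Let $\cR$ be the $\sigma$-field generated by $R_1,\dots,R_L$ and the retained units.
\item Let $f$ be the probability density on $\cC$ proportional to $\prod_{l:R_l=1}\pi_l(z)$, and let $\bar z$ be its mean. Let $F_j(\cdot\mid z_1,\dots,z_{j-1})$ be the distribution function, under $f$, of the $j$th coordinate given the preceding ones. Define $\xi\in\R^k$ by
\[
\xi_j=\Phi^{-1}\big(F_j(\zeta_j\mid\zeta_1,\dots,\zeta_{j-1})\big),\qquad j=1,\dots,k .
\]
\item Let $\Omega_R=L^{-1}\sum_lR_lh_lh_l'$, and write $\Omega_R^{-1}=N_RN_R'$ with $N_R$ lower triangular with positive diagonal. The matrix $O_R=\Omega_R^{1/2}N_R$ is orthogonal. If $\Omega_R$ is singular, take $O_R=I_k$. Set
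\begin{equation}\label{eq:SJ}
S=-O_R\,\xi,\qquad J=\frac1{\sqrt L}\sum_{l=1}^L\frac{R_l\,\psi_l}{\pi_l(\bar z)} .
\end{equation}
\end{enumerate}
Since $f$ is a polynomial of degree at most $L$, all the integrals have closed forms. The vector $J$ is $\cR$-measurable, whereas $S$ also uses $\zeta$.

\begin{proposition}[Exact Neyman structure]\label{prop:pivot}
If $D_1,\dots,D_L$ are independent and $\E[h_l]=0$ for every $l$, then $S\sim N(0,I_k)$ and $S$ is independent of $\cR$.
\end{proposition}

Pure noise would have the same two properties. The next result shows that $S$ is not noise. Define the following statistics of the \emph{whole} sample:
\[
G=\frac1{\sqrt L}\sum_lh_l,\quad \Omega=\frac1L\sum_lh_lh_l',\quad K=\frac1L\sum_l\psi_lh_l',\quad \sigma_\psi^2=\frac1L\sum_l\|\psi_l\|^2 .
\]

\begin{proposition}[Approximation of the full-sample statistics]\label{prop:approx}
Consider any sequence of fixed data sets, so that probability refers only to Step 1. Suppose that $A\to\infty$ and $\eps\to0$.
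\begin{enumerate}[label=(\alph*)]
\item If $G$, $\Omega$ and $\Omega^{-1}$ are bounded, then $\Omega_R=\Omega+o_p(1)$ and
\[
S=\Omega^{-1/2}G+o_p(1),\qquad J=\frac1{\sqrt L}\sum_l\psi_l-K\Omega^{-1}G+o_p(\sigma_\psi).
\]
\item If $\|G\|^2/(1+\tr\Omega)\to\infty$, then $\|S\|\to\infty$ in probability.
\end{enumerate}
The same conclusions hold for random data when the hypotheses hold in probability.
\end{proposition}

Thus $S$ is the studentized moment vector and $J$ is the orthogonalized Jacobian of Kleibergen (2005), up to negligible errors. The expected fraction of deleted units is at most $2\eps$, so it may seem paradoxical that $S$ is independent of all the others. The reason is that deletion shifts the normalized sum of the retained scores by about $\Omega\zeta$. This shift is of order $A$, and it hides $G$. The weights in \eqref{eq:SJ} remove the corresponding shift from $J$.

To apply these results to \eqref{eq:model}, we need bounded scores whose mean is exactly zero whatever $\gamma$ and the error distribution may be. Permutations supply them. Choose integers $L\ge1$ and $r\ge2$ with $rL\le n$, and let $b=r\lfloor n/(rL)\rfloor$. Divide the first $Lb$ observations into consecutive blocks $D_1,\dots,D_L$ of size $b$. A subscript $[l]$ denotes the matrix of the $b$ rows in block $l$. Let $\Pi$ be the $b\times b$ matrix of the cyclic shift by $b/r$ places. Let $P_l$ be the orthogonal projection on the column span of $[X_{[l]},\Pi X_{[l]},\dots,\Pi^{r-1}X_{[l]}]$, and let $M_l=I_b-P_l$. Define
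\begin{gather}
a_{lj}=b^{-1/2}\,W_{[l]}'M_l\Pi^j(y_{[l]}-Y_{[l]}\theta_0),\qquad j=0,\dots,r-1,\notag\\
h_l=\cl(a_{l0})-\frac1{r-1}\sum_{j=1}^{r-1}\cl(a_{lj}),\qquad
\psi_l=b^{-1/2}\,W_{[l]}'M_lY_{[l]},\label{eq:scores}
\end{gather}
where $\cl$ moves each coordinate to the nearest point of $[-B/(2k),B/(2k)]$. Then $\|h_l\|_1\le B$. Compute $S$ and $J$ by Steps 1--3, and set
\[
T=\omega_R\,\Omega_R^{-1/2}J,
\]
where $\omega_R$ is the factor $\hat\omega$ computed from the observations in the retained blocks. If $T$ is undefined or zero, replace it by a fixed nonzero vector. The proposed tests are $\phi(S,T)$.

\begin{assumption}\label{as:exact}
At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $u_i$ is independent of $(W_i,X_i)$.
\item For some matrix $\Lambda$, $W_i-\Lambda'X_i$ is independent of $(X_i,u_i)$.
\item The conditional law of $u_i$ given $(W_i,X_i)$ is symmetric about zero.
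\end{enumerate}
\end{assumption}

Condition (a) is the classical IV model without normality. Condition (b) with $\Lambda=0$ is the random assignment condition under which Tuvaandorj (2024, Proposition 2.1) proves the exactness of the permutation AR test. Condition (c) allows arbitrary heteroskedasticity. One need not know which of them holds. None of them restricts the law of $Y_i$ given $(W_i,X_i,u_i)$.

\begin{theorem}[Finite sample similarity]\label{thm:exact}
Let Assumption \ref{as:exact} and $H_0$ hold. For all $n$, $k$, $p$ and all choices of $L,r,A,B$ as above, $S\sim N(0,I_k)$ and $S$ is independent of $\cR$, hence of $T$. Consequently
\[
\E[\phi(S,T)]=\alpha
\]
for every conditional test $\phi$, and in particular for the AR, LM and CLR tests.
\end{theorem}

Confidence sets obtained by inverting these tests have coverage exactly $1-\alpha$. The test function may also depend on any other statistic of the retained data, such as an estimated covariance matrix. The conclusion about $S$ and $\cR$ holds without change when $\theta$ is a vector.

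For the asymptotic results we drop Assumption \ref{as:exact} and keep $k$ and $p$ fixed. It is convenient to treat the null and the alternatives together. Let $P$ be the law of one observation. Let $Z_i$ and $e_i$ be the residuals from the population linear regressions of $W_i$ and $y_i-Y_i\theta_0$ on $X_i$. Let $\Gamma$ be the coefficient of $W_i$, and $V_i$ the residual, in the population linear regression of $Y_i$ on $(W_i,X_i)$. Put $Q=\E[Z_iZ_i']$ and $m_P=\E[Z_ie_i]$. If $u_i$ is orthogonal to $(W_i,X_i)$, then $m_P=Q\Gamma(\theta-\theta_0)$.

\begin{assumption}\label{as:mom}
For fixed constants $q>2$, $\delta>0$ and $M_0<\infty$,
\begin{enumerate}[label=(\alph*)]
\item $\E\|(W_i',X_i',e_i,V_i)\|^{2q}\le M_0$;
\item the eigenvalues of $\E[(W_i',X_i')'(W_i',X_i')]$ and of $\Var[(e_i,V_i)'\otimes Z_i]$ are at least $\delta$.
\end{enumerate}
\end{assumption}

Under the null, (a) is the moment condition of Tuvaandorj (2024), while (b) imposes nonsingularity on the moments and the Jacobian jointly. Let $\cP$ be the set of laws satisfying Assumption \ref{as:mom}, and let
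\[
\cP_n(c)=\{P\in\cP:\sqrt n\,\|m_P\|\le c\}.
\]
The set $\cP_n(0)$ is the null hypothesis under orthogonality alone, with $\Gamma$ unrestricted. The sets $\cP_n(c)$ contain local alternatives with strong instruments, fixed alternatives with weak instruments, and the intermediate cases. We let the tuning constants depend on $n$ in such a way that
\begin{equation}\label{eq:tuning}
A\to\infty,\qquad r\to\infty,\qquad \frac{AB}{\sqrt L}\to0,\qquad \frac{Lr}{\sqrt n}\to0,\qquad \frac{Lr}{B^q}\to0 .
\end{equation}
The choice $L\asymp n^{1/3}$, $r\asymp A\asymp\log n$ and $B=\sqrt L/(2A^2)$ satisfies \eqref{eq:tuning} for every $q>2$, so the constants in Assumption \ref{as:mom} need not be known.

\begin{theorem}[Asymptotic equivalence]\label{thm:equiv}
Let \eqref{eq:tuning} hold and fix $c<\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\|S-\hat S\|$ and $\|T-\hat T\|/\|\hat T\|$ tend to zero in probability, uniformly over $\cP_n(c)$.
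\item For each of the AR, LM and CLR tests,
\[
\sup_{P\in\cP_n(c)}P\big[\phi(S,T)\ne\phi(\hat S,\hat T)\big]\to0,\qquad
\sup_{P\in\cP_n(0)}\big|\E_P[\phi(S,T)]-\alpha\big|\to0 .
\]
\item For every conditional test that is continuous Lebesgue almost everywhere, $\E_P|\phi(S,T)-\phi(\hat S,\hat T)|\to0$ uniformly over the $P\in\cP_n(c)$ with $\sqrt n\|\Gamma\|\le c$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:exact} and \ref{thm:equiv} together are the main result. With strong instruments and $\theta=\theta_0+h_\theta/\sqrt n$, the exact LM and CLR tests have the local power of a chi-square test with one degree of freedom. The exact permutation AR test has the same noncentrality parameter but $k$ degrees of freedom (Tuvaandorj, 2024, Proposition 2.3). With weak instruments, part (c) also covers the point-optimal invariant tests that define the power envelope of Andrews, Moreira and Stock (2006). Part (b) shows in addition that two analysts who use different random numbers in Step 1 reach the same decision with probability tending to one.

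A small modification handles the alternatives outside $\cP_n(c)$. Take one of the tests in \eqref{eq:tests} and $\beta\in(0,\alpha)$. Let $\phi_\beta$ reject when $\|s\|^2$ exceeds the $1-\beta$ quantile of $\chi^2_k$ or when $\Psi(s,t/\|t\|,\tau)>\kappa_{\alpha,\beta}(\tau)$. Here $\kappa_{\alpha,\beta}(\tau)$ is the smallest number for which this union has $N(0,I_k)$ probability $\alpha$. Then $\phi_\beta$ is a conditional test, so Theorem \ref{thm:exact} applies to it.

\begin{theorem}[Power against all alternatives in $\cP$]\label{thm:global}
Let \eqref{eq:tuning} hold. For fixed $\beta$, the power of $\phi_\beta(S,T)$ tends to one along every sequence in $\cP$ with $\sqrt n\|m_P\|\to\infty$. Moreover, there is a sequence $\beta_n\to0$ such that
\[
\sup_{P\in\cP}P\big[\phi(\hat S,\hat T)=1,\ \phi_{\beta_n}(S,T)=0\big]\to0,
\]
and Theorem \ref{thm:equiv}(b) remains true with $\phi_{\beta_n}(S,T)$ in place of $\phi(S,T)$.
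\end{theorem}

\subsection{Conditional tests with nonlinear moment conditions}

Blocks were needed only to produce bounded scores with mean zero. Suppose now that $D_1,\dots,D_n$ are i.i.d., that $g(\cdot,\theta)$, $\theta\in\Theta$, are $\R^k$-valued moment functions with $\|g\|_1\le B$ for a known constant $B$, and that the null hypothesis is $\E[g(D_i,\theta_0)]=0$. An example is IV quantile regression at quantile $\varrho$ with bounded instruments, where $g(D_i,\theta)=W_i\{\varrho-1(y_i\le Y_i'\theta)\}$ and $Y_i$ collects all the regressors.

Apply Steps 1--3 to single observations, with $L=n$, $h_i=g(D_i,\theta_0)$ and $\psi_i=g(D_i,\theta)$. Write $J(\theta)$ and $K(\theta)$ to show the dependence on $\theta$. The tests of Andrews and Mikusheva (2016) condition on a process of the form
\[
\hat H(\theta)=n^{-1/2}\sum_ig(D_i,\theta)-K(\theta)\Omega^{-1}G .
\]

\begin{proposition}\label{prop:gmm}
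Under the null hypothesis, $S\sim N(0,I_k)$ and $S$ is independent of $\cR$, hence of the whole process $J(\cdot)$. Suppose next that $A\to\infty$ and $A/\sqrt n\to0$. Suppose also that the coordinates of the functions $g(\cdot,\theta)$ form a pointwise measurable class $\mathcal G$ whose covering numbers satisfy
\[
\int_0^{2B}\sup_\lambda\sqrt{\log N(x,\mathcal G,L^2(\lambda))}\,dx<\infty,
\]
where $\lambda$ ranges over finitely supported probability measures. Then
\[
\|S-\Omega^{-1/2}G\|+\sup_{\theta\in\Theta}\|J(\theta)-\hat H(\theta)\|\to0
\]
in probability, uniformly over the laws with $\lambda_{\min}(\E[h_ih_i'])\ge\delta$ and $\sqrt n\|\E[h_i]\|\le c$.
\end{proposition}

A test that conditions on $J(\cdot)$ is therefore exactly similar, provided that its covariance estimates come from the retained data and ties at the critical value are randomized. Nothing beyond the moment condition is assumed under the null.

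Here about $AB\sqrt n$ observations are deleted, and $A$ may diverge as slowly as we please. No rule can do with $O(\sqrt n)$ deletions, even for one known distribution.

\begin{proposition}\label{prop:lower}
Let $h_1,h_2,\dots$ be i.i.d.\ scalars with $|h_i|\le1$, mean zero and variance $\sigma^2>0$. Let any randomized rule produce a set $\mathcal I_n\subseteq\{1,\dots,n\}$ and a statistic $S_n=(\sigma\sqrt n)^{-1}\sum_{i\le n}h_i+o_p(1)$ that is independent of $(\mathcal I_n,(h_i)_{i\in \mathcal I_n})$. Then $(n-|\mathcal I_n|)/\sqrt n\to\infty$ in probability.
\end{proposition}

\section{Conclusion}\label{sec:conc}

The finite-sample Neyman structure behind the LM and CLR tests needs neither normality, nor a known covariance matrix, nor a model for the first stage. The exogeneity conditions that support exact AR tests also support exact conditional tests, and these lose nothing to first order at any strength of identification.

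The results have limits. The tests are randomized. Their size is exact for every choice of tuning constants, but the power results are asymptotic, keep $k$ fixed, and are not accompanied by simulations. In the linear model, \eqref{eq:tuning} allows only $o(\sqrt n)$ blocks, so the loss of power may be appreciable at moderate sample sizes. Practical tuning, power with many instruments, and tests on a subset of endogenous coefficients are not treated here.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:pivot}}

Let $\tilde D_l=D_l$ if $R_l=1$, and let $\tilde D_l$ be an extra symbol $*$ otherwise. Then $\cR=\sigma(\tilde D_1,\dots,\tilde D_L)$. Given $\zeta=z$, the $\tilde D_l$ are independent. Take as dominating measure for $\tilde D_l$ the law of $D_l$ plus a unit mass at $*$. The density of $\tilde D_l$ is then $\pi_l(z)$ at a data point, and at $*$ it is
\[
1-\E[\pi_l(z)]=1-\frac{1+z'\E[h_l]/\sqrt L}{1+\eps}=\frac{\eps}{1+\eps},
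\]
which does not depend on $z$. By Bayes' formula, the conditional density of $\zeta$ given $\cR$ is $f$. This density is continuous and positive on $\cC$. Given $\cR$, the variables $F_j(\zeta_j\mid\zeta_1,\dots,\zeta_{j-1})$ are therefore independent and uniform on $(0,1)$ (Rosenblatt, 1952), so $\xi\sim N(0,I_k)$. Since $O_R$ is orthogonal and $\cR$-measurable, the conditional law of $S$ given $\cR$ is also $N(0,I_k)$. \qed

\subsection{Proof of Proposition \ref{prop:approx}}

Write $\pi_l=\pi_l(\zeta)$, $w_l=(1+\eps)\pi_l\in[1-\eps,1+\eps]$ and $\eta_l=R_l/\pi_l-1$. Given $\zeta$, the $\eta_l$ are independent with mean zero and variance $1/\pi_l-1\le4\eps$. Each of the weights $c_l=R_l$, $c_l=R_l/w_l^2$ and $c_l=R_l/\{w_l\pi_l(\bar z)\}$ satisfies $|c_l-1|\le1-R_l+O(\eps)$, and $\E[1-R_l]\le2\eps$. For nonrandom vectors or matrices $v_l$ it follows that
\begin{align}
\E\Big\|L^{-1/2}\sum_l\eta_lv_l\Big\|^2&\le4\eps\,L^{-1}\sum_l\|v_l\|^2,\label{eq:A1}\\
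\E\Big[L^{-1}\sum_l|c_l-1|\,\|v_l\|\Big]&=O(\eps)\,L^{-1}\sum_l\|v_l\|.\label{eq:A2}
\end{align}
Let $\ell(d)=\log\{f(\zeta+d)/f(\zeta)\}$, with $\ell(d)=-\infty$ if $\zeta+d\notin\cC$. This function is concave and $\ell(0)=0$. For $\zeta+d\in\cC$,
\begin{equation}\label{eq:ell}
\ell(d)=\sum_lR_l\log(1+x_l),\qquad x_l=\frac{d'h_l}{\sqrt L\,w_l},\qquad \max_l|x_l|\le\frac{2\eps\|d\|}{A}.
\end{equation}
We have $\sum_lR_lx_l=d'U$ and $\sum_lR_lx_l^2=d'\tilde\Omega d$, where
\[
U=\frac{G+L^{-1/2}\sum_l\eta_lh_l}{1+\eps},\qquad \tilde\Omega=\frac1L\sum_l\frac{R_l}{w_l^2}h_lh_l' .
\]
Since $A\to\infty$, the distance from $\zeta$ to the boundary of $\cC$ tends to infinity in probability.

\medskip\noindent\emph{Part (a).} By \eqref{eq:A1} and \eqref{eq:A2}, $U-G$, $\tilde\Omega-\Omega$ and $\Omega_R-\Omega$ are $o_p(1)$. Realize all the randomizations on one probability space. Every subsequence has a further subsequence along which $G\to G_*$ and $\Omega\to\Omega_*>0$, and along which the convergences in probability just noted hold almost surely. Fix an outcome at which they hold. By \eqref{eq:ell},
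\[
\ell(d)\to d'G_*-\tfrac12d'\Omega_*d\quad\text{uniformly on bounded sets.}
\]
Choose $\rho$ such that the limit is at most $-2$ on the sphere $\|d\|=\rho$. Eventually $\ell\le-1$ on this sphere, and concavity gives $\ell(d)\le-\|d\|/\rho$ outside it. Hence $e^{\ell(d)}$ is bounded by a constant multiple of $e^{-\|d\|/\rho}$. Dominated convergence therefore applies to
\[
\bar z-\zeta=\frac{\int d\,e^{\ell(d)}\,\mathrm dd}{\int e^{\ell(d)}\,\mathrm dd},\qquad
\Phi(\xi_j)=\frac{\int_{d_j\le0}e^{\ell(0,\dots,0,d_j,\dots,d_k)}\,\mathrm dd_j\cdots\mathrm dd_k}{\int e^{\ell(0,\dots,0,d_j,\dots,d_k)}\,\mathrm dd_j\cdots\mathrm dd_k}.
\]
The limit of $e^\ell$ is proportional to the $N(d_*,\Omega_*^{-1})$ density, where $d_*=\Omega_*^{-1}G_*$. Thus $\bar z-\zeta\to d_*$. Write $\Omega_*^{-1}=N_*N_*'$ with $N_*$ lower triangular with positive diagonal. The successive conditional distribution functions of this normal law, evaluated at a point $d$, are $\Phi$ of the coordinates of $N_*^{-1}(d-d_*)$. Taking $d=0$ gives $\xi\to-N_*^{-1}d_*$. Since $O_R\to\Omega_*^{1/2}N_*$, we get $S\to\Omega_*^{-1/2}G_*$. As the subsequence was arbitrary,
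\[
S=\Omega^{-1/2}G+o_p(1),\qquad \bar z-\zeta=\Omega^{-1}G+o_p(1).
\]
Finally, $1/\pi_l(\bar z)=1/\pi_l-h_l'(\bar z-\zeta)/\{\sqrt L\,w_l\pi_l(\bar z)\}$, so
\begin{equation}\label{eq:Jdec}
J=\frac1{\sqrt L}\sum_l\psi_l+\frac1{\sqrt L}\sum_l\eta_l\psi_l-\Big[\frac1L\sum_l\frac{R_l\,\psi_lh_l'}{w_l\pi_l(\bar z)}\Big](\bar z-\zeta).
\end{equation}
The second term is $O_p(\sqrt\eps\,\sigma_\psi)$ by \eqref{eq:A1}. By the Cauchy--Schwarz inequality, $L^{-1}\sum_l\|\psi_l\|\|h_l\|=O(\sigma_\psi)$. Hence $K=O(\sigma_\psi)$, and by \eqref{eq:A2} the bracket equals $K+O_p(\eps\sigma_\psi)$. This proves (a).

\medskip\noindent\emph{Part (b).} Take $d=G/\{\|G\|(1+\tr\Omega)^{1/2}\}$, so that $\|d\|\le1$ and $d'\Omega d\le1$. With probability tending to one, $\zeta+d\in\cC$. We use \eqref{eq:ell}, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and \eqref{eq:A1} with $v_l=d'h_l$. They give
\[
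\ell(d)\ge d'U-4=\frac{\|G\|}{(1+\eps)(1+\tr\Omega)^{1/2}}-4+o_p(1).
\]
Hence $f(\zeta)/\max f\to0$ in probability. Put $a=\Phi(-\max_j|\xi_j|)$. Since $\|S\|=\|\xi\|$, it remains to prove that
\begin{equation}\label{eq:logconc}
f(\zeta)\ge(a/2^k)^{2k}\max f .
\end{equation}
Let $z^*$ maximize $f$. Log-concavity gives $\{f(z)f(z^*)\}^{1/2}\le f((z+z^*)/2)$, and integration gives $\int\{f(z)f(z^*)\}^{1/2}dz\le2^k$. The set $\{f\le tf(z^*)\}$ therefore has probability at most $2^k\sqrt t$ under $f$. Choose $t$ so that $tf(z^*)$ is the maximum of $f$ on the hyperplane $z_1=\zeta_1$. The convex set $\{f>tf(z^*)\}$ misses this hyperplane, so one of the two half-spaces lies in $\{f\le tf(z^*)\}$. Each half-space has probability at least $a$. Hence $t\ge(a/2^k)^2$. Now apply the same argument to the normalized restriction of $f$ to the hyperplane, which is log-concave in dimension $k-1$, and continue. After $k$ steps we obtain \eqref{eq:logconc}.

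\medskip\noindent\emph{Random data.} The conclusions hold along every sequence of data sets that satisfies the hypotheses. They therefore hold uniformly over the data sets that obey given bounds in (a), or a given diverging lower bound in (b). The last assertion follows by conditioning on the data. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

The blocks are independent and $T$ is $\cR$-measurable. By Proposition \ref{prop:pivot} it suffices to show that $\E[h_l]=0$. Since $M_l\Pi^jX_{[l]}=0$, under $H_0$ we have $a_{lj}=b^{-1/2}W_{[l]}'M_l\Pi^ju_{[l]}$. The range of $P_l$ is invariant under the orthogonal matrix $\Pi$ because $\Pi^r=I_b$. Hence $P_l$ and $M_l$ commute with $\Pi$.

Under Assumption \ref{as:exact}(a), $\Pi^ju_{[l]}$ and $u_{[l]}$ have the same law given $(W_{[l]},X_{[l]})$. So $a_{lj}$ has the law of $a_{l0}$. Under (b), put $W^\circ=W_{[l]}-X_{[l]}\Lambda$. Then $a_{lj}=b^{-1/2}(\Pi^{-j}W^\circ)'M_lu_{[l]}$, and $\Pi^{-j}W^\circ$ and $W^\circ$ have the same law given $(X_{[l]},u_{[l]})$. Again $a_{lj}$ has the law of $a_{l0}$. In both cases the bounded vectors $\cl(a_{lj})$ have a common mean, which cancels in \eqref{eq:scores}. Under (c), each $a_{lj}$ is symmetric about zero and $\cl$ is odd, so every term in $h_l$ has mean zero. \qed

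\subsection{Two lemmas}

Conditions \eqref{eq:tuning} imply $B\to\infty$, $L\to\infty$, $Lb/n\to1$ and $Lr^2/b\to0$. Define
\[
g_l=b^{-1/2}Z_{[l]}'e_{[l]},\qquad \tilde g_l=b^{-1/2}Z_{[l]}'V_{[l]},\qquad
\rho_l=b^{-1/2}\big\|P_l[Z_{[l]},e_{[l]},V_{[l]}]\big\|^2 .
\]

\begin{lemma}\label{lem:blocks}
Under \eqref{eq:tuning}, the following hold along every sequence in $\cP$.
\begin{enumerate}[label=(\roman*)]
\item $g_l-\sqrt b\,m_P$ and $\tilde g_l$ have mean zero and bounded $q$th moments, and $\max_l\|g_l-\sqrt b\,m_P\|=o_p(B)$.
\item $L^{-1/2}\sum_l\rho_l=o_p(1)$, and hence $L^{-1}\sum_l\rho_l^2=o_p(1)$.
\item $h_l=\cl(g_l)+\Delta_l$, where $L^{-1/2}\sum_l\Delta_l=o_p(1)$ and $L^{-1}\sum_l\|\Delta_l\|^2=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dot X_i$ be the nonconstant part of $X_i$, centered at its population mean. By Assumption \ref{as:mom}, the vector $(1,\dot X_i',Z_i',e_i,V_i)$ has bounded $2q$th moments, and the eigenvalues of $\Var[\dot X_i]$ and $Q$ are at least $\delta$. The variables $Z_i,e_i,V_i$ have mean zero and are uncorrelated with $\dot X_i$. Let $v$ and $\tilde v$ be the $b$-vectors formed by any two coordinates of this vector over a block. Then, uniformly in $j$,
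\begin{equation}\label{eq:MZ}
\E\big|v'\Pi^j\tilde v-\E[v'\Pi^j\tilde v]\big|^q=O(b^{q/2}).
\end{equation}
Indeed, each of the $b$ summands in $v'\Pi^j\tilde v$ shares an observation with at most two others. The summands can thus be split into three classes, each consisting of independent variables, and the Marcinkiewicz--Zygmund inequality applies to each class. If $r$ does not divide $j$, the shift $\Pi^j$ has no fixed point, so $\E[v'\Pi^j\tilde v]=0$ whenever one of the two coordinates is centered.

Put $g_{lj}=b^{-1/2}Z_{[l]}'\Pi^je_{[l]}$, so that $g_{l0}=g_l$. By \eqref{eq:MZ} and a union bound,
\begin{equation}\label{eq:max}
\max_{l\le L,\,0\le j<r}\|g_{lj}-\E[g_{lj}]\|=O_p\big((Lr)^{1/q}\big)=o_p(B).
\end{equation}
Together with \eqref{eq:MZ} and $\E[Z_iV_i]=0$, this proves (i).

The range of $P_l$ is spanned by the $O(r)$ columns of $\mathbb X_l=[\iota,\dot X_{[l]},\Pi\dot X_{[l]},\dots,\Pi^{r-1}\dot X_{[l]}]$, where $\iota$ is the vector of ones. The matrix $\mathbb X_l'\mathbb X_l/b$ has mean $\operatorname{diag}(1,I_r\otimes\Var[\dot X_i])$, and its $O(r^2)$ entries have variance $O(1/b)$ by \eqref{eq:MZ}. By Chebyshev's inequality, its eigenvalues are at least $\min(1,\delta)/2$ for all $l$, except on an event of probability $O(Lr^2/b)=o(1)$. The $O(r)$ entries of $\mathbb X_l'[Z_{[l]},e_{[l]},V_{[l]}]$ have mean zero and variance $O(b)$. Hence $\sum_l\rho_l=O_p(Lr/\sqrt b)=o_p(\sqrt L)$, which is (ii).

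Because $M_l$ annihilates every $\Pi^jX_{[l]}$ and $P_l$ commutes with $\Pi$,
\[
a_{lj}=g_{lj}-b^{-1/2}(P_lZ_{[l]})'\Pi^j(P_le_{[l]}),\qquad\text{so}\quad \|a_{lj}-g_{lj}\|\le\rho_l .
\]
By \eqref{eq:max}, with probability tending to one $\cl(g_{lj})=g_{lj}$ for all $l$ and all $1\le j<r$. Since $\cl$ is 1-Lipschitz, on this event $\|\Delta_l+\bar g_l\|\le2\rho_l$, where $\bar g_l=(r-1)^{-1}\sum_{j=1}^{r-1}g_{lj}$. The $\bar g_l$ are i.i.d.\ with mean zero. Each is $(r-1)^{-1}b^{-1/2}$ times a sum of $Z_ie_{i'}$ over $b(r-1)$ distinct ordered pairs with $i\ne i'$. The term $(i,i')$ is uncorrelated with every other term except $(i',i)$. Therefore $\E\|\bar g_l\|^2=O(1/r)\to0$, and (iii) follows from (ii).
\end{proof}

\begin{lemma}\label{lem:clr}
The function $\Psi$ is continuous for $\tau\in[0,\infty]$, and $\kappa_\alpha(\tau)$ is positive and continuous in $(\alpha,\tau)\in(0,1)\times[0,\infty]$. If $s$ is normal with any mean and covariance $I_k$, then for all $x$, $\tau$ and $0<c_1\le c_2$,
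\begin{equation}\label{eq:anti}
P[c_1\le\Psi(s,x,\tau)\le c_2]\le\sqrt{c_2-c_1}.
\end{equation}
\end{lemma}

\begin{proof}
For finite $\tau$, $\Psi$ is the larger root of $v^2-(\|s\|^2-\tau)v-\tau(x's)^2$, and the other root is not positive. With $s_\perp^2=\|s\|^2-(x's)^2$, it follows that for $v>0$
\[
\Psi\le v\iff(x's)^2\le v-s_\perp^2\,\frac{v}{v+\tau}.
\]
This also holds at $\tau=\infty$. In particular $(x's)^2\le\Psi\le\|s\|^2$. The root equation gives $\Psi-(x's)^2=\Psi(\|s\|^2-\Psi)/\tau$, which proves continuity at $\tau=\infty$.

The ratio $v/(v+\tau)$ is nondecreasing in $v$. Given $s_\perp^2$, the event $c_1<\Psi\le c_2$ therefore confines $(x's)^2$ to an interval of length at most $c_2-c_1$. It thus confines $x's$ to a set of measure at most $2\sqrt{c_2-c_1}$. The variable $x's$ is independent of $s_\perp^2$ and has density at most $(2\pi)^{-1/2}$. This gives \eqref{eq:anti} for half-open intervals, and the closed case follows by a limit.

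Under $N(0,I_k)$, $\Psi$ is thus positive almost surely and has no atoms. Its distribution function is strictly increasing on $(0,\infty)$, because $\Psi$ is continuous in $s$ and takes every positive value. Its law is weakly continuous in $\tau$. The quantile is therefore jointly continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}

As in Andrews, Cheng and Guggenberger (2020), it suffices to take any subsequence of laws $P_n\in\cP_n(c)$ and prove the claims along a further subsequence. Let $\mu_n=1+\sqrt n\|\Gamma\|$. We may assume that $\sqrt n\,m_P\to\nu$, that $\sqrt n\,\Gamma/\mu_n$ converges, that $\mu_n$ converges in $[1,\infty]$, and that all moments of order at most four of $(Z_i,X_i,e_i,V_i)$ converge. Put $\Sigma=\E[Z_iZ_i'e_i^2]$, $C=\E[Z_iZ_i'V_ie_i]$ and
\[
G^\circ=\frac1{\sqrt n}\sum_iZ_ie_i,\qquad
J^\circ=\sqrt n\,Q\Gamma+\frac1{\sqrt n}\sum_iZ_iV_i-C\Sigma^{-1}G^\circ .
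\]
By Lyapunov's theorem, $(G^\circ,J^\circ/\mu_n)$ converges in law to a pair $(G_\infty,J_\infty)$ with $G_\infty\sim N(\nu,\lim\Sigma)$. If $\mu_n$ is bounded, the pair is jointly normal and uncorrelated, and it is nondegenerate by Assumption \ref{as:mom}(b). If $\mu_n\to\infty$, then $J_\infty$ is a nonzero constant. In both cases $J_\infty$ is independent of $G_\infty$ and is nonzero almost surely.

\medskip\noindent\emph{The asymptotic statistics.} The variables $\tilde W_i$, $\tilde u_i$ and $\tilde Y_i$ are the least squares residuals of $Z_i$, $e_i$ and $Z_i'\Gamma+V_i$ on $X_i$. The sample regression coefficients of $Z_i$, $e_i$ and $V_i$ on $X_i$ are $O_p(n^{-1/2})$. By the law of large numbers,
\begin{gather*}
\sqrt n\,\hat m=G^\circ+o_p(1),\qquad \hat\Sigma=\Sigma+o_p(1),\qquad \hat C=C+o_p(1)+O_p(\|\Gamma\|),\\
n^{-1/2}\sum_i\tilde W_i\tilde Y_i=\sqrt n\,Q\Gamma+n^{-1/2}\sum_iZ_iV_i+o_p(\mu_n).
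\end{gather*}
Hence
\begin{equation}\label{eq:hatexp}
\hat S=\Sigma^{-1/2}G^\circ+o_p(1),\qquad \sqrt n\,\hat J=J^\circ+o_p(\mu_n).
\end{equation}

\medskip\noindent\emph{The scale factors.} The matrices $\hat\Sigma$ and $\hat{\mathcal V}$ are functions of the sample moments of order at most four of $(Z_i,X_i,e_i,V_i)$, and these functions are continuous at the limiting moments. Since $m_P\to0$, the limit of $\hat{\mathcal V}$ is that of $\E[(e_i,-V_i)'(e_i,-V_i)\otimes Z_iZ_i']$, which is positive definite. So $\hat\omega$ converges in probability to a constant $\omega_\infty>0$. The fraction $\delta_n$ of observations outside the retained blocks is $o_p(1)$. For any monomial $x_i$ of degree at most four in these variables, H\"older's inequality bounds their contribution to $n^{-1}\sum_i|x_i|$ by
\[
\delta_n^{1-2/q}\Big(n^{-1}\sum_i|x_i|^{q/2}\Big)^{2/q}=o_p(1).
\]
The retained observations thus have the same limiting moments, and $\omega_R\to\omega_\infty$ in probability as well.

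\medskip\noindent\emph{The exact statistics.} Since $\sqrt b\,m_P\to0$, Lemma \ref{lem:blocks}(i) shows that with probability tending to one $\cl(g_l)=g_l$ for all $l$. Also $\E[g_lg_l']=\Sigma+o(1)$ and $\E[\tilde g_lg_l']=C$, and these products have bounded moments of order $q/2>1$. The law of large numbers and Lemma \ref{lem:blocks}(iii) give
\[
G=G^\circ+o_p(1),\qquad \Omega=\Sigma+o_p(1),\qquad L^{-1}\sum_l\tilde g_lh_l'=C+o_p(1).
\]
Next, $\psi_l=b^{-1/2}Z_{[l]}'M_l(Z_{[l]}\Gamma+V_{[l]})$, so
\[
\big\|\psi_l-\tilde g_l-b^{-1/2}Z_{[l]}'Z_{[l]}\Gamma\big\|\le\rho_l(1+\|\Gamma\|).
\]
Lemma \ref{lem:blocks}(ii) and the bound $\sqrt b\,\|\Gamma\|\le\mu_n/\sqrt L$ now yield
\[
\frac1{\sqrt L}\sum_l\psi_l=\sqrt n\,Q\Gamma+\frac1{\sqrt n}\sum_iZ_iV_i+o_p(\mu_n),\qquad
\frac1L\sum_l\|\psi_l-\tilde g_l\|^2=o_p(\mu_n^2).
\]
Consequently $\sigma_\psi=O_p(\mu_n)$ and $K=C+o_p(\mu_n)$. By Proposition \ref{prop:approx}(a),
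\begin{equation}\label{eq:exactexp}
S=\Sigma^{-1/2}G^\circ+o_p(1),\qquad J=J^\circ+o_p(\mu_n),\qquad \Omega_R=\Sigma+o_p(1).
\end{equation}

\medskip\noindent\emph{Conclusion.} By \eqref{eq:hatexp} and \eqref{eq:exactexp}, $S-\hat S=o_p(1)$, and both $T/\mu_n$ and $\hat T/\mu_n$ equal $\omega_\infty\Sigma^{-1/2}J^\circ/\mu_n+o_p(1)$. Since $J_\infty\ne0$ almost surely, (a) follows.

Let $\tau$ and $\hat\tau$ be the values in \eqref{eq:tests} at $T$ and $\hat T$. The triples $(S,T/\|T\|,\tau)$ and $(\hat S,\hat T/\|\hat T\|,\hat\tau)$ converge jointly in law to one and the same triple $(S_\infty,x_\infty,\tau_\infty)$, with $\tau_\infty\in[0,\infty]$. Here $S_\infty$ is normal with covariance $I_k$ and is independent of $(x_\infty,\tau_\infty)$. By Lemma \ref{lem:clr}, $\Psi-\kappa_\alpha$ is continuous and is almost surely nonzero at the limit. Hence the two decisions agree with probability tending to one. If $m_P=0$, then $S_\infty\sim N(0,I_k)$ and the limiting rejection probability is $\alpha$. This proves (b).

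If $\mu_n$ is bounded, $(S,T)$ and $(\hat S,\hat T)$ converge jointly in law to one and the same nondegenerate normal vector. The continuous mapping theorem gives (c). \qed

\subsection{Proof of Theorem \ref{thm:global}}

Take a sequence in $\cP$ with $\sqrt n\|m_P\|\to\infty$. Let $B_0=B/(2k)$, and let $m_*$ be the largest absolute coordinate of $\sqrt b\,m_P$, so that $Lm_*^2\to\infty$. By Lemma \ref{lem:blocks}(i), with probability tending to one $\max_l\|g_l-\sqrt b\,m_P\|\le B_0/4$. Passing to subsequences, we consider two cases and use Lemma \ref{lem:blocks}(iii) in each.

If $m_*\le B_0/2$, no $g_l$ is clipped on this event. Then $\|G\|\ge\sqrt L\,m_*-O_p(1)$ and $\tr\Omega=O_p(1+m_*^2)$, while $Lm_*^2/(1+m_*^2)\to\infty$. If $m_*>B_0/2$, there is a coordinate in which all the $\cl(g_l)$ have the same sign and absolute value at least $B_0/4$. Then $\|G\|\ge\sqrt L\,B_0/4-o_p(1)$ and $\tr\Omega\le B^2$. In both cases $\|G\|^2/(1+\tr\Omega)\to\infty$ in probability. Proposition \ref{prop:approx}(b) gives $\|S\|\to\infty$, which proves the first assertion.

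The $N(0,I_k)$ probability of the union that defines $\phi_\beta$ is continuous in the critical value for $\Psi$. It exceeds $\alpha$ below $\kappa_\alpha(\tau)$ and is at most $\alpha$ at $\kappa_{\alpha-\beta}(\tau)$. So $\kappa_{\alpha,\beta}$ exists and $\kappa_\alpha\le\kappa_{\alpha,\beta}\le\kappa_{\alpha-\beta}$. Put
\[
\varpi(\beta)=\sup_{\tau\in[0,\infty]}\{\kappa_{\alpha-\beta}(\tau)-\kappa_\alpha(\tau)\}^{1/2}.
\]
By Lemma \ref{lem:clr} and compactness, $\varpi(\beta)\to0$ as $\beta\to0$. Along a sequence with $\sqrt n\,m_P$ bounded, pass to a subsequence as in the previous proof. The portmanteau theorem and \eqref{eq:anti} give
\begin{align*}
&\limsup P\big[\phi(\hat S,\hat T)=1,\ \phi_\beta(S,T)=0\big]\\
&\qquad\le P\big[\kappa_\alpha(\tau_\infty)\le\Psi(S_\infty,x_\infty,\tau_\infty)\le\kappa_{\alpha-\beta}(\tau_\infty)\big]\le\varpi(\beta).
\end{align*}
Every sequence in $\cP$ has a subsequence along which $\sqrt n\|m_P\|$ is bounded or diverges. For fixed $\beta$, the supremum in the theorem therefore has upper limit at most $\varpi(\beta)$. For each integer $j>1/\alpha$ choose $n_j$, increasing in $j$, such that the supremum with $\beta=1/j$ is at most $\varpi(1/j)+1/j$ for all $n\ge n_j$. Setting $\beta_n=1/j$ for $n_j\le n<n_{j+1}$ proves the second assertion.

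Finally, $\phi_{\beta_n}(S,T)\ne\phi(S,T)$ only if $\|S\|^2$ exceeds a diverging quantile or $\kappa_\alpha(\tau)<\Psi\le\kappa_{\alpha-\beta_n}(\tau)$. On $\cP_n(c)$, the first event has vanishing probability because $S$ is tight, and the second by the bound above. \qed

\subsection{Proofs of Propositions \ref{prop:gmm} and \ref{prop:lower}}

\begin{proof}[Proof of Proposition \ref{prop:gmm}]
The first assertion is Proposition \ref{prop:pivot}. Along any sequence of laws in the stated class, $G$, $\Omega$ and $\Omega^{-1}$ are $O_p(1)$. Proposition \ref{prop:approx}(a) and its proof give $S=\Omega^{-1/2}G+o_p(1)$ and $\bar z-\zeta=\Omega^{-1}G+o_p(1)$. Since $g$ is bounded, \eqref{eq:A2} shows that the bracket in \eqref{eq:Jdec} is $K(\theta)+O_p(\eps)$ uniformly in $\theta$, and $K(\theta)$ is bounded.

It remains to bound $\sup_{\psi\in\mathcal G}|n^{-1/2}\sum_i\eta_i\psi(D_i)|$. Condition on the data and $\zeta$. By symmetrization, the mean of this supremum is at most twice the mean obtained when each $\eta_i$ is multiplied by an independent random sign. Given also the $\eta_i$, the symmetrized process is sub-Gaussian for the seminorm $(n^{-1}\sum_i\eta_i^2)^{1/2}\|\cdot\|_{L^2(\lambda)}$, where $\lambda$ puts mass proportional to $\eta_i^2$ at $D_i$. Dudley's inequality bounds the expected supremum of a sub-Gaussian process by its expected absolute value at one point plus a constant times the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). Here the bound is a constant times $(n^{-1}\sum_i\eta_i^2)^{1/2}$, whose mean is at most $2\sqrt\eps\to0$.
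\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix $c>0$. Let $\mathcal E_n=\{n-|\mathcal I_n|\le c\sqrt n\}$ and $S_n'=(\sigma\sqrt n)^{-1}\sum_{i\in \mathcal I_n}h_i$. On $\mathcal E_n$ we have $|S_n-S_n'|\le c/\sigma+o_p(1)$. Since $S_n$ is independent of the pair $(1_{\mathcal E_n},S_n')$,
\[
o(1)=P\big[\mathcal E_n,\ |S_n-S_n'|>c/\sigma+1\big]\ge P[\mathcal E_n]\,\inf_{x\in\R}P\big[|S_n-x|>c/\sigma+1\big].
\]
The distribution function of $S_n$ converges uniformly to $\Phi$, so the infimum tends to $2\Phi(-c/\sigma-1)>0$. Hence $P[\mathcal E_n]\to0$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20, 46--63.
\item Andrews, D. W. K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics}, 218, 496--531.
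\item Andrews, D. W. K. and Guggenberger, P. (2019). Identification- and singularity-robust inference for moment condition models. \emph{Quantitative Economics}, 10, 1703--1746.
\item Andrews, D. W. K. and Marmer, V. (2008). Exactly distribution-free inference in instrumental variables regression with possibly weak instruments. \emph{Journal of Econometrics}, 142, 183--200.
\item Andrews, D. W. K., Moreira, M. J. and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica}, 74, 715--752.
\item Andrews, D. W. K. and Soares, G. (2007). Rank tests for instrumental variables regression with weak instruments. \emph{Econometric Theory}, 23, 1033--1082.
\item Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica}, 84, 1571--1612.
\item Aronow, P. M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.
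\item Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics}, 50, 2514--2544.
\item Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. \emph{Biometrika}, 106, 487--494.
\item Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics}, 152, 93--103.
\item Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\item Dufour, J.-M. and Jasiak, J. (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review}, 42, 815--843.
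\item Guggenberger, P. and Smith, R. J. (2005). Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. \emph{Econometric Theory}, 21, 667--709.
\item Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{Journal of the Royal Statistical Society A}, 168, 109--126.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica}, 70, 1781--1803.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica}, 73, 1103--1123.
\item \emph{Leave-One-Out Testing by Betting} (2027). Preprint, arXiv:2612.40567.
\item Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika}, 108, 397--412.
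\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 135--146.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica}, 71, 1027--1048.
\item Mykland, P. A. (1995). Dual likelihood. \emph{Annals of Statistics}, 23, 396--421.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics}, 18, 90--120.
\item Pouliot, G. A. (2024). An exact $t$-test. Working paper.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28, 756--778.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23, 470--472.
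\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Annals of Statistics}, 46, 679--710.
\item Tuvaandorj, P. (2024). Robust permutation tests in linear instrumental variables regression. \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2024.2412363; arXiv:2111.13774.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society B}, 86, 1--27.
\item Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \emph{Annals of Statistics}, 53, 724--748.
\item Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. \emph{Annals of Statistics}, 52; arXiv:2305.16539.
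\item Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
\end{list}

\end{document}
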